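# Approximation thresholds for the Two-Stage Knapsack problem with a polynomially bounded price of recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Two-Stage Knapsack problem with $K$ listed scenarios, where the penalty for removing an item is at most $K^a$ times the reward for adding it late, for a fixed rational $a$. Assuming $\mathcal P\ne\mathcal{NP}$, we show that as $K\to\infty$ the best polynomial-time approximation ratio is $(1/\sqrt2\pm\epsilon)K^{-a/2}$ for $0<a<1$ and $(2\pm\epsilon)K^{-a/2}$ for $1<a<2$. For $a=1$ it is $\Theta(K^{-1/2})$. The hardness holds even when the penalties are arbitrarily close to the first-stage rewards.

*Key words:* two-stage stochastic knapsack, price of recourse, non-approximability, label cover, extractors, LP rounding

## 1 Introduction and Problem Formulation

A knapsack often has to be filled before the weights of the items are known. In the *Two-Stage Knapsack problem* this early choice may be corrected, at a price, once the weights have been observed. An item $i$ chosen in the first stage earns $r_i$. Adding it in the second stage earns only $\overline r_i$, and removing it costs $d_i$, where $0\le\overline r_i<r_i<d_i$.

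There are $n$ items, a capacity $c>0$ and $K$ explicitly listed scenarios. Scenario $k$ has probability $p^k>0$ and gives item $i$ the weight $\chi_i^k\ge0$. All data are rational. Writing $r(X)=\sum_{i\in X}r_i$, and likewise for other vectors, the problem is

$$
(TSKP)\qquad \max_{X\subseteq\{1,\dots,n\}} F(X):=r(X)+\sum_{k=1}^K p^k\max_{Z:\,\chi^k(Z)\le c}\big[\overline r(Z\setminus X)-d(X\setminus Z)\big].
$$

We denote the optimal value by $OPT$. With the *fees* $f_i:=d_i-r_i$, the objective becomes

$$
F(X)=\sum_kp^kG_k(X)-f(X),\qquad G_k(X):=\max_{Z:\,\chi^k(Z)\le c}\big[d(Z\cap X)+\overline r(Z\setminus X)\big].\tag{1}
$$

The approximability of the $TSKP$ was studied by Kosuch [13]. Her main theorem excludes a polynomial-time $K^{-1/2+\epsilon}$-approximation unless $\mathcal P=\mathcal{NP}$. She also shows that the empty first-stage decision has ratio $\min_i\overline r_i/r_i$. Her reduction starts from the multidimensional knapsack problem, which is known to encode maximum independent set with one constraint per vertex [4, 6]. Together with [15], this raises the exponent from $1/2$ to $1$, so we do not regard that exponent by itself as new. Finer lower bounds for the multidimensional problem are given in [7].

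That route works by making the second stage irrelevant: removal is ruled out, and late additions affect only the fractional part of the value. Here we determine how the hardness depends on the price of recourse. For rational $a>0$, let $TSKP_a$ consist of the instances with

$$\overline r_i\ \ge\ K^{-a}d_i\qquad\text{for all } i .$$

For every fixed $\epsilon>0$ and all sufficiently large $K$ we obtain the following ratios.

| range of $a$ | achieved in deterministic polynomial time | impossible unless $\mathcal P=\mathcal{NP}$ |
|---|---|---|
| $0<a<1$ | $(1/\sqrt2-\epsilon)K^{-a/2}$ | $(1/\sqrt2+\epsilon)K^{-a/2}$ |
| $a=1$ | $(1/\sqrt2-\epsilon)K^{-1/2}$ | $(2+\epsilon)K^{-1/2}$ |
| $1<a<2$ | $(2-\epsilon)K^{-a/2}$ | $(2+\epsilon)K^{-a/2}$ |
| $a\ge2$, or no restriction | $1/(K+3)$ | $K^{-1+\epsilon}$ |

Thus the bound of [13] holds already on $TSKP_1$, with no $\epsilon$ in the exponent. In the first and third rows the leading constant is determined as well, and it differs on the two sides of $a=1$. The constant at $a=1$ remains open, and in the last row only the exponent is determined. To our knowledge the first three rows are new.

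Several ingredients come from earlier work. By (1), the $TSKP$ maximizes a revenue minus a cost. Feige, Immorlica, Mirrokni and Nazerzadeh [10] gave guarantees depending on the profit margin for such problems with submodular revenue, a property that $G_k$ lacks in general. Our reductions use items that represent local assignments [9], Zuckerman's sparsification [15], and a variant of Feige's partition systems [8]. The algorithms use a disjunctive relaxation in the spirit of [3], rounded by sampling and alteration [2, 5].

Section 2 begins with the non-approximability theorem and its proof. Three approximation results follow.

## 2 Non-Approximability and Approximation Results

**Theorem 2.1** *Let $a\in(0,2)$ be rational and $\epsilon>0$. Put $\gamma=1/\sqrt2$ if $a<1$ and $\gamma=2$ if $a\ge1$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm has ratio $(\gamma+\epsilon)K^{-a/2}$ on all instances of $TSKP_a$ with sufficiently large $K$. This remains true if $d_i\le(1+\epsilon)r_i$ for all $i$. For $a\ge1$ one may also require all items to have the same prices $r_i,\overline r_i,d_i$.*

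The classes $TSKP_a$ grow with $a$, so letting $a$ approach $2$ gives the hardness in the last row of the table.

The proof uses two published results.

*Label cover* ([1, 14], in the regular form of [8]). For every $\beta>0$ there are finite sets $\Sigma',\Sigma$ for which the following problem is $\mathcal{NP}$-hard. The input is a simple biregular bipartite graph on $U\cup W$, with a map $\pi_{uw}:\Sigma'\to\Sigma$ for every edge $uw$. A labelling of $U$ by $\Sigma'$ and of $W$ by $\Sigma$ satisfies $uw$ if $\pi_{uw}$ maps the label of $u$ to that of $w$. One must distinguish the *yes case*, where some labelling satisfies all edges, from the *no case*, where none satisfies more than a $\beta$-fraction.

*Linear-degree strong extractors* [15]. For all constants $\theta,\beta\in(0,1)$ and large $\nu$, there is a polynomial-time computable map $E:\{0,1\}^\nu\times[D]\to\{0,1\}^{\nu'}$, with $D=O(\nu)$ and $\nu'\ge\theta\nu/2$, that has the following property. If $x$ is uniform on a set of at least $2^{\theta\nu}$ strings and $t\in[D]$ is uniform and independent, then $(t,E(x,t))$ is within total variation distance $\beta$ of uniform.

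We combine them into an intermediate structure. A *site system* has $q$ nodes, a set of labels, a set $\Sigma$ of colours, and a list of $M$ *sites*. Each site is a set of $h$ nodes, and every node lies in the same positive number of sites. A label of a node determines a colour of that node at each site containing it. A *partial labelling* $X$ is a set of (node, label) pairs with distinct nodes.

Fix an integer $\ell$. Given $X$, the *main* colours of site $j$ are the $\ell$ most frequent colours of its labelled nodes, with ties broken arbitrarily. If fewer than $\ell$ colours occur, all of them are main. Let $\rho_j(X)$ be the number of labelled nodes of $j$ whose colour is not main, divided by $h$. The notations $\mathbb E_j$ and $\Pr_j$ refer to a uniformly random site.

**Lemma 2.2** *Fix $\ell\ge2$ and $\tau\in(0,1)$. For site systems with constant $|\Sigma|$, with $M\le q^\tau$ and with $q$ larger than any prescribed constant, it is $\mathcal{NP}$-hard to distinguish the following cases.*

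- *Yes: some labelling of all nodes makes every site monochromatic.*
- *No: every partial labelling $X$ satisfies $\mathbb E_j\rho_j(X)\ge(1-1/\ell)|X|/q-q^{\tau-1}$.*

**Proof.** Take label cover with soundness $1/(3\ell^2)$ and put $N=|U|+|W|$. Take the extractor with $\theta=\tau/2$ and error $1/(3\ell)$. Choose $\nu=O(\log N)$ so large that $2^{\tau\nu/4}\ge3\ell DN$.

Identify $U$ with the integers modulo $|U|$. The nodes are the pairs $v=(x,y)\in\{0,1\}^\nu\times U$, and we put $u_t(v)=E(x,t)+y\bmod|U|$. The labels are the vectors $\xi\in(\Sigma')^D$, of which there are polynomially many. For $(t,w)\in[D]\times W$, the site $(t,w)$ consists of the nodes $v$ with $u_t(v)$ adjacent to $w$. At this site, label $\xi$ gives $v$ the colour $\pi_{u_t(v)w}(\xi_t)$.

Each site has $2^\nu\deg(w)$ nodes, each node lies in $D\deg(u)$ sites, and $M=D|W|\le q^\tau$. In the yes case, let $\xi_t$ be the label of $u_t(v)$ in a satisfying labelling. Then all sites are monochromatic.

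In the no case, fix $X$. Let $\psi(t,u)$ be the maximum, over the labels of $u$, of the fraction of neighbours $w$ for which the label projects to a main colour of $(t,w)$. For fixed $t$, give each $u$ its maximizing label and each $w$ a random main colour of $(t,w)$, if there is one. This satisfies an expected fraction at least $\mathbb E_u\psi(t,u)/\ell$ of the edges. Hence $\mathbb E_u\psi(t,u)\le1/(3\ell)$.

Call a node $v$ bad if $\mathbb E_t\psi(t,u_t(v))>1/\ell$. Suppose that for some $y$ at least $2^{\tau\nu/2}$ nodes $(x,y)$ are bad, and choose $v$ uniformly among them. Then $(t,u_t(v))$ is within $1/(3\ell)+|U|2^{-\nu'}\le2/(3\ell)$ of uniform. So $\psi(t,u_t(v))$ has mean at most $1/\ell$, a contradiction. There are therefore at most $2^{\tau\nu/2}|U|\le q^\tau$ bad nodes.

Every other labelled node has a non-main colour in at least a $(1-1/\ell)$-fraction of its $Mh/q$ sites. Summing over these nodes and dividing by $Mh$ proves the claim. □

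We now fix the parameters. Let $\eta\le\min\{1,\epsilon\}/100$ be the reciprocal of an integer, and put $\ell=\eta^{-2}$. Choose a rational $\tau\in(0,1/10)$ with

$$a(1+7\tau)<2-4\tau,\qquad\text{and also}\quad a(2+4\tau)<2-4\tau\ \text{ if }a<1.\tag{2}$$

For a site system from Lemma 2.2, put $\delta=\lceil q^{2\tau}\rceil/q$ and $m=6\delta q$. Let $Q$ be the least prime with $Q\ge q^{3\tau}$. Asymptotic notation refers to $q\to\infty$. Since $q\ge h\ge q/M\ge q^{1-\tau}$, we have

$$m/Q=o(1),\qquad Q/h=o(1),\qquad \delta^2h=o(1).$$

Let $\operatorname{dis}(X)$ be the average, over all sites, of the number of ordered pairs of differently coloured labelled nodes in the site, divided by $h^2$.

**Lemma 2.3** *Assume the no case and let $\kappa\in\{1/4,1/2\}$. Let $L$ be a function on partial labellings such that*

1. *$L(X)\ge(1-3\eta)\kappa\operatorname{dis}(X)$ whenever $|X|\le m$;*
2. *$\mathbb E\,L(X')\le\frac m{|X|}L(X)$ whenever $|X|>m$ and $X'$ is a uniformly random $m$-subset of $X$.*

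*Then, for large $q$, every partial labelling $X$ satisfies*

$$\frac{\delta|X|}q-L(X)\ \le\ \frac{\delta^2}{4\kappa}\Pr_j[\rho_j(X)>0]+6\eta\delta^2 .$$

**Proof.** A non-main colour is carried by at most a $1/\ell$-fraction of the labelled nodes of its site. Hence $\operatorname{dis}(X)\ge(1-1/\ell)\mathbb E_j\rho_j^2$.

Let $|X|\le m$. Then $L(X)\ge(1-4\eta)\kappa\,\mathbb E_j\rho_j^2$, and Lemma 2.2 gives $|X|/q\le\mathbb E_j\rho_j+\eta\delta$. The left-hand side is therefore at most

$$\mathbb E_j\big[\delta\rho_j-(1-4\eta)\kappa\rho_j^2\big]+\eta\delta^2 .$$

The bracket vanishes when $\rho_j=0$. It never exceeds $\frac{\delta^2}{4\kappa(1-4\eta)}\le\frac{\delta^2}{4\kappa}+5\eta\delta^2$. This proves the claim for $|X|\le m$.

If $|X|=m$, then $\mathbb E_j\rho_j\ge(6-\eta)\delta$, so the left-hand side is at most $6\delta^2-\frac14(1-4\eta)(6-\eta)^2\delta^2<0$. Averaging over $m$-subsets and using condition 2 shows that it is negative for every larger $X$ too. □

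**Proof of Theorem 2.1.** We give two constructions with a common frame.

*The frame.* The items form one or several copies of the set of (node, label) pairs. The penalty $d_i$ depends only on the copy, and $\overline r_i=\lambda d_i$ for a parameter $\lambda$. An item *fits* in a scenario if its weight is at most $c$. Every weight not specified below is $c+1$.

Each scenario has a positive *mass* and is either a *test* or a *node scenario*. There is one node scenario for each node of each copy. In it, the items of that node and copy have weight $c$. The fee $f_i$ is $d_i$ times the total mass of the tests in which $i$ fits. Thus

$$f(X)=\sum_{\text{tests}}\text{mass}\cdot d(\text{items of $X$ that fit in the test}).\tag{3}$$

The total mass will be at least $1$. Dividing all masses and fees by it produces probabilities and only rescales (1), so we compute $F$ without this normalization. In both constructions $0<f_i=o(d_i)$ and $\lambda=o(1)$. Hence the rewards $r_i=d_i-f_i$, defined after normalization, satisfy $\overline r_i<r_i<d_i\le(1+\epsilon)r_i$.

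Suppose $X$ contains two items of the same node and copy. Deleting one of them, say $i$, does not affect the values of the node scenarios, loses at most $f_i$ in the tests, and saves the fee $f_i$. So some optimal $X$ is a partial labelling in every copy.

In each site we number the nodes $0,\dots,h-1$.

*Construction for $a\ge1$.* There is one copy. Put $d_i=1$, $\lambda=\delta^2$, $\Gamma=h/Q$ and $c=\lceil\Gamma\rceil$. Each node scenario has mass $\delta\Gamma/q$.

Read the base-$Q$ digits of a node's number as the coefficients of a polynomial over $\mathbb Z_Q$, the least significant digit being the constant term. Its degree is at most $1/\tau$. For $(x,y)\in\mathbb Z_Q^2$, the *bucket* $B(x,y)$ of a site consists of its nodes whose polynomial has value $y$ at $x$. The higher digits of such a node determine the lowest one, so $|B(x,y)|\le c$. A given node lies in a random bucket with probability $1/Q$. Conditionally on this, a given other node lies in it with probability at most $1/(\tau Q)$.

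The tests have total mass $1$. A test is drawn by choosing, uniformly and independently, a site $j$, a node $e$ of $j$, a bucket $B$ of $j$ and a set $S\subseteq\Sigma$. Colours refer to site $j$.

- An item of node $e$ with colour in $S$ is *big* and has weight $c$.
- An item of a node of $B$ with colour outside $S$ is *small* and has weight $1$.

Thus $f_i=\frac hq\big(\frac1{2h}+\frac1{2Q}\big)=o(1)$. The number of scenarios is at most $MhQ^22^{|\Sigma|}+q=O(q^{1+7\tau})$.

In the yes case, let $X$ make all sites monochromatic. In any test, the fitting items of $X$ are one big item or at most $c$ small items, so they fit together. By (3) the tests pay for the fees, and the node scenarios give $F(X)\ge Y:=\delta\Gamma$.

In the no case, let $X$ be a partial labelling. Let $N_b$ and $N_s$ count its big and small items in a random test. The value $G_k(X)$ of that test is at most $\max\{N_b,N_s\}+\lambda c$. Put $L(X)=\mathbb E\min\{N_b,N_s\}/\Gamma$. Then (3) gives

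$$F(X)/\Gamma\le\delta|X|/q-L(X)+\lambda(c/\Gamma+\delta).$$

Condition 2 of Lemma 2.3 holds by concavity of the minimum. For condition 1, let $|X|\le m$, fix a site $j$, and take an ordered pair $(v,v')$ of its labelled nodes with different colours. With probability at least

$$\frac1h\cdot\frac1Q\cdot\frac14\Big(1-\frac m{\tau Q}\Big),$$

the item of $v$ is big and the item of $v'$ is the only small item of $X$. These events are disjoint for different pairs. Hence $L(X)\ge\frac14(1-o(1))\operatorname{dis}(X)$. Lemma 2.3 with $\kappa=1/4$ now yields

$$OPT\le(2+7\eta)\delta^2\Gamma=(2+7\eta)\sqrt\lambda\;Y.\tag{4}$$

*Construction for $a<1$.* Half of the bound (4) comes from first-stage items and half from late additions. We now chain several copies, so that first-stage items of one copy take away the benefit of late additions in the next.

Put $\lambda=\delta^2/2$ and $c=h$. There are $\ell$ copies, numbered $t=0,\dots,\ell-1$. In copy $t$ the penalty is $\lambda^{-t}$, and each node scenario has mass $\lambda^t\delta/q$. Let $P$ be the least prime with $P\ge h$, so that $P=(1+o(1))h$. Regard the colours as distinct elements of $\mathbb Z_P$.

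For each $t$ there are tests of *level* $t$, with total mass $\lambda^t$. Such a test is drawn by choosing uniformly a site $j$, elements $x,y\in\mathbb Z_P$ and $z\in\{0,\dots,Q-1\}$. A set $S\subseteq\Sigma$ is also chosen, containing each colour with probability $\eta$. All these choices are independent.

- An item of copy $t$ with node $v\in j$ and colour $\sigma$ is *big*, of weight $c$, if $\sigma\notin S$ and the number of $v$ equals $x+y\sigma+z\sigma^2$ modulo $P$.
- For $t\ge1$, an item of copy $t-1$ with node in $j$ and colour in $S$ is *small*, of weight $1$.

Thus $f_i\le1/q+\lambda=o(1)$. The number of scenarios is at most $\ell(MP^2Q2^{|\Sigma|}+q)=O(q^{2+4\tau})$.

In the yes case, use the same monochromatic labelling in all copies. In any test, its fitting items are at most one big item or at most $h$ small items. As before, $OPT\ge Y:=\ell\delta$.

In the no case, let $X$ consist of partial labellings $X_0,\dots,X_{\ell-1}$. Consider a test $k$ of level $t$ in which $X$ has $N_b$ big and $N_s$ small items. A feasible set is a single big item or at most $h$ small ones. Therefore

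$$
\begin{aligned}
\lambda^tG_k(X)&\le\max\big\{\min\{N_b,1\},\ \lambda,\ \lambda N_s+\lambda^2h\big\}\\
&\le\min\{N_b,1\}+\lambda N_s+\lambda\mathbf 1[N_s=0]+\lambda^2h .
\end{aligned}
$$

On the same scale, the test contributes $N_b+\lambda N_s$ to (3). Put $L(X_t)=\mathbb E[N_b-\min\{N_b,1\}]$. This is the same function $L$ at every level.

If $\rho_j(X_{t-1})>0$, then $X_{t-1}$ has more than $\ell$ colours at $j$. The set $S$ misses all of them with probability at most $(1-\eta)^\ell\le\eta$. So at level $t\ge1$ we have $\Pr[N_s=0]\le\Pr_j[\rho_j(X_{t-1})=0]+\eta$. At level $0$ this probability is $1$. Adding the node scenarios and collecting the terms of each copy, we get

$$F(X)\le\lambda+\sum_{t=0}^{\ell-1}\Big(\frac{\delta|X_t|}q-L(X_t)+\lambda\Pr_j[\rho_j(X_t)=0]+(\eta+o(1))\lambda\Big).\tag{5}$$

Condition 2 of Lemma 2.3 holds because any one big item survives in a random $m$-subset with probability $m/|X_t|$.

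For condition 1, let $|X_t|\le m$ and fix $j$. Two labelled nodes of $j$ with different colours both give big items with probability $(1-\eta)^2/P^2$, and conditionally on this $z$ is still uniform. A third labelled node with one of their two colours cannot give a big item. A third node with another colour can do so for at most one $z$, since three values determine a polynomial of degree at most two. So these two items are the only big ones of $X_t$ with probability at least $(1-\eta)^2P^{-2}(1-m/Q)$. Summing over unordered pairs gives

$$L(X_t)\ge\Pr[N_b=2]\ge\tfrac12(1-3\eta)\operatorname{dis}(X_t).$$

Apply Lemma 2.3 with $\kappa=1/2$, noting that $\delta^2/(4\kappa)=\lambda$. Each summand of (5) is then at most $(1+13\eta+o(1))\lambda$. Hence

$$OPT\le(1+14\eta)\ell\lambda=(1+14\eta)\sqrt{\lambda/2}\;Y.\tag{6}$$

*Conclusion.* In both constructions $1/\lambda=\Theta(q^{2-4\tau})$. By (2), the number of scenarios is at most $K:=\lceil\lambda^{-1/a}\rceil$ for large $q$. Split scenarios until there are exactly $K$, which does not change $F$. (Repeated scenarios can be made distinct by varying the weight of an item that does not fit.) The instance has polynomial size and belongs to $TSKP_a$, and $\sqrt\lambda=(1+o(1))K^{-a/2}$.

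An algorithm with ratio $(\gamma+\epsilon)K^{-a/2}$ returns a set $X$ with $F(X)\ge(\gamma+\epsilon)K^{-a/2}Y$ in the yes case. In the no case, (4) and (6) give $F(X)\le(\gamma+\epsilon/2)K^{-a/2}Y$. The weights are integers and $c\le q$, so dynamic programming evaluates $F(X)$ exactly in polynomial time. The two cases could thus be distinguished. □

We turn to the positive results. All three start from the same linear program.

*The relaxation.* Let $\eta>0$ now denote a new small constant. Using the knapsack FPTAS [12], compute for each scenario a number $V^k$ between $\max\{d(Z):\chi^k(Z)\le c\}$ and $1+\eta$ times this maximum.

Fix a scenario and omit its superscript. Call item $i$ *small* if $\chi_i\le c/2$, and *big* if $c/2<\chi_i\le c$. Let $H$ consist of the big items and a symbol $0$ with $\chi_0=d_0=0$. For $b\in H$ put $c_b=c-\chi_b$. We introduce variables $\mu_b,z_{bi}\ge0$ for $b\in H$ and small $i$, subject to

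$$
\begin{gathered}
\sum_{b\in H}\mu_b=1,\qquad z_{bi}\le\mu_b,\qquad z_{bi}=0\ \text{ if }\chi_i>c_b,\\
\sum_i\chi_iz_{bi}\le c_b\mu_b,\qquad d_b\mu_b+\sum_id_iz_{bi}\le V\mu_b .
\end{gathered}\tag{7}
$$

Put $z_i=\mu_i$ for big items, $z_i=\sum_bz_{bi}$ for small items, and $z_i=0$ otherwise. Then $\sum_i\chi_iz_i\le c$ and $\sum_id_iz_i\le V$.

The program maximizes $\sum_kp^k\sum_id_iz_i^k-\sum_if_ix_i$, subject to (7) in every scenario and to $z_i^k\le x_i\le1$. Let $LP$ be its value. An optimal $X$ gives a feasible point through the sets $Z\cap X$ of (1), each of which contains at most one big item. Since $\overline r(Z\setminus X)\le G_k(\emptyset)$, we obtain

$$LP\ge OPT-F(\emptyset).\tag{8}$$

*Options.* Take an optimal solution. As $\theta$ ranges over $(0,x_i]$, the set $\{k:z_i^k\ge\theta\}$ takes at most $K$ nonempty values $A$. Call each such pair $(i,A)$ an *option*. Let $y_{iA}$ be the length of the corresponding range of $\theta$, and let $g_{iA}=d_i\sum_{k\in A}p^k-f_i$ be its *gain*. After discarding the options of nonpositive gain, we have

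$$\sum_Ay_{iA}\le1,\qquad\sum_{A\ni k}y_{iA}\le z_i^k,\qquad\sum_{i,A}y_{iA}g_{iA}\ge LP,\qquad g_{iA}\le F(\{i\}).\tag{9}$$

*Sampling.* Suppose that $\overline r_i\ge\lambda d_i$ for all $i$, and let $s\in(0,1)$. Take the least prime $R>nK/\lambda$. The values at $1,\dots,n$ of a random polynomial of degree at most two over $\mathbb Z_R$ are uniform and 3-wise independent. Using its value, item $i$ draws at most one option, namely $(i,A)$ with probability $\lfloor Rsy_{iA}\rfloor/R$. By (9),

$$\mathbb E[\text{total gain of the drawn options}]\ge s\,LP-\lambda\,OPT.\tag{10}$$

An item is *active* in scenario $k$ if it drew an option with $k\in A$. This has probability at most $sz_i^k$. Let $X$ be a set of items that drew options. Suppose that in each scenario we *drop* some active items, so that the remaining active items of $X$ fit together. By (1), $F(X)$ is then at least the total gain of the options of $X$ minus $\sum_kp^kd(\text{items dropped in }k)$.

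The next two algorithms enumerate all $R^3$ sample points and keep the best candidate set. The rules for dropping items, including their additional random choices, occur only in the analysis. Candidates are compared by evaluating each $G_k$ with the FPTAS at relative accuracy $\lambda^2$. Since $G_k(X)\le G_k(\emptyset)/\lambda$, this loses at most $\lambda\,OPT$.

*Trimming.* Consider a set of small items, each of weight at most $c'$. To *trim it to room $c'$*, order it by nonincreasing weight and keep the longest prefix of weight at most $c'$. If item $i$ is dropped, its predecessors have total weight $w>c'-\chi_i\ge0$, and hence also $w\ge\chi_i$. This has two consequences.

**(T1)** If $i$ is dropped, the other items weigh more than $c'/2$. If $c'=0$, nothing is dropped.

**(T2)** Given that $i$ is active, the probability that it is dropped when a set of active small items is trimmed to room $c$ is at most $9s^2$.

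To prove (T2), consider the sum of $\chi_u\chi_v$ over unordered pairs of predecessors of a dropped item $i$. If $\chi_i>c/3$, there are at least two predecessors and the sum exceeds $c^2/9$. Otherwise $w>2c/3$, and the sum is at least $w(w-c/2)/2\ge c^2/18$. By 3-wise independence, the same sum over all active items other than $i$ has conditional expectation at most $(sc)^2/2$. Markov's inequality gives (T2).

**Proposition 2.4** *For every $\epsilon>0$ there is a $\lambda_0>0$ with the following property. Given a rational $\lambda\in(0,\lambda_0]$ and an instance with $\overline r_i\ge\lambda d_i$ for all $i$, a solution of ratio $(1/\sqrt2-\epsilon)\sqrt\lambda$ can be found deterministically in time polynomial in the input size and $1/\lambda$.*

**Proof.** Put $s=\sqrt{2\lambda}$. The candidates are $\emptyset$ and, for each sample point, the set $X$ of all items that drew an option.

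Fix a scenario and order $H$ by nondecreasing $c_b$, so that $0$ comes last. Write $\prec$ for this order. Give each big item itself as its *tag*. Independently give each small item $i$ with $z_i>0$ the tag $b$ with probability $z_{bi}/z_i$. Let $b^*$ be the first active big item, or $0$ if there is none. Drop all active items whose tag comes after $b^*$. Each remaining active small item has weight at most $c_{b^*}$, and we trim these items to room $c_{b^*}$.

In the first step, an item with tag $b$ is dropped only if some big item $b'\prec b$ is active. By (7), the expected loss in this step is at most

$$\sum_bsV\mu_b\sum_{b'\prec b}s\mu_{b'}\le\tfrac12s^2V .$$

For the trimming step, condition on a small item $i$ being active. The case $b^*=0$ contributes at most $9s^2$ to its probability of being dropped, by (T2). A big item $b$ is active with probability at most $s\mu_b$. Given this as well, the other active small items with tags up to $b$ have expected weight at most $s\sum_{b'\preceq b}c_{b'}\mu_{b'}\le sc_b$. By (T1) and Markov's inequality, the cases $b^*\ne0$ contribute at most $\sum_bs\mu_b\cdot2s\le2s^2$. Trimming therefore loses at most $11s^3V$ in expectation.

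With $\overline V=\sum_kp^kV^k$, inequality (10) now gives

$$\mathbb E\,F(X)\ge s\,LP-\lambda\,OPT-\big(\tfrac12s^2+11s^3\big)\overline V .$$

If $F(\emptyset)\ge\frac s2OPT$, the empty set is good enough. Otherwise $LP\ge(1-\frac s2)OPT$ by (8), and

$$\overline V\le(1+\eta)F(\emptyset)/\lambda\le(1+\eta)OPT/s .$$

It follows that $\mathbb E\,F(X)\ge(1-\eta-O(s))\frac s2OPT$. Since $s/2=\sqrt{\lambda/2}$, it suffices to take $\eta$ and $\lambda_0$ small. □

When $K\lambda$ is small, two sampled items of substantial weight rarely meet in any scenario. This allows a better constant.

**Proposition 2.5** *For every $\epsilon>0$ there is a $\lambda_0>0$ with the following property. Given a rational $\lambda>0$ and an instance with $K\lambda\le\lambda_0$ and $\overline r_i\ge\lambda d_i$ for all $i$, a solution of ratio $(2-\epsilon)\sqrt\lambda$ can be found deterministically in time polynomial in the input size and $1/\lambda$.*

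**Proof.** Take $\eta<1/8$ and put $s=2(1-4\eta)\sqrt\lambda$. In a given scenario, call an item *heavy* if its weight exceeds $\eta c$, and *light* otherwise.

For each sample point, start from the items that drew an option. Delete every item that, in some scenario, is one of at least two active heavy items. Call the resulting set $X$. The candidates are these sets, the empty set and all singletons.

We may assume that the empty set and all singletons have value less than $s\,OPT$. Then $LP\ge(1-s)OPT$, and every option has gain less than $s\,OPT$. In each scenario $\sum_{i\text{ heavy}}z_i\le1/\eta$, so the expected number of deleted items is at most $Ks^2/\eta^2$. The deletions therefore reduce the expected total gain by at most $Ks^3\eta^{-2}OPT$.

We show that in each scenario late additions make up, in expectation, for all dropped items. Fix a scenario. Activity always refers to the sample before the deletions. Call a big item $b$ *tight* if $c_b<\eta c$. Only light items are dropped, according to the following rules.

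1. If the number of active heavy items is not one, then $X$ contains none of them. Trim the active light items to room $c$.
2. If there is exactly one and it is not tight, trim the active light items to room $\eta c$.
3. If there is exactly one and it is a tight item $b$, retain each active light item $i$ independently with probability $z_{bi}/\mu_b$. Trim the retained items to room $c_b$.

Condition on a light item $i$ being active. By (T2), rule 1 drops it with probability at most $9s^2$. By (T1), rule 2 does so with probability at most $(s/\eta)(2s/\eta)$. Under rule 3, given that $b$ is active, the other retained items have expected weight at most $s\sum_u\chi_uz_{bu}/\mu_b\le sc_b$. So the trimming in rule 3 contributes at most $2s^2$. Finally, $i$ fails to be retained under rule 3 with probability at most $sm_i$, where

$$m_i=\sum_{b\text{ tight}}(\mu_b-z_{bi}).$$

Let $T$ be the optimum of the fractional knapsack problem on the light items, with profits $d_i$ and capacity $c$. Clearly $\sum_{i\text{ light}}d_iz_i\le T$. Put $\mu=\sum_{b\text{ tight}}\mu_b$. For light $i$,

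$$z_i+m_i=\mu+\sum_{b\text{ not tight}}z_{bi}\le1,$$

so $0\le4z_im_i\le1$. Moreover $m_i\le\mu$, and (7) gives

$$\sum_{i\text{ light}}\chi_i\cdot4z_im_i\le4\mu(\eta\mu+1-\mu)c\le(1+4\eta)c .$$

The numbers $4z_im_i/(1+4\eta)$ thus form a fractional knapsack solution. Hence $\sum_{i\text{ light}}d_iz_im_i\le(1+4\eta)T/4$, and the expected loss from dropped items is at most

$$s^2T\Big(\frac{1+4\eta}4+\frac{13s}{\eta^2}\Big).\tag{11}$$

Now order the light items by nonincreasing $d_i/\chi_i$, those of weight zero first. Let $J$ be the longest prefix of weight at most $(1-\eta)c$. Either $J$ contains all light items or it weighs more than $(1-2\eta)c$. In both cases $d(J)\ge(1-2\eta)T$.

Whenever the active items weigh at most $\eta c$ in total, we also pack the inactive items of $J$. Each such item contributes at least $\lambda d_i$ to $G_k(X)$. A given item of $J$ is packed in this way with probability at least $1-s-s/\eta$. The expected additional value is therefore at least

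$$\lambda(1-2\eta)(1-s-s/\eta)T.\tag{12}$$

Since $(1-4\eta)^2(1+4\eta)<1-2\eta$, the quantity (12) is at least (11) once $\lambda$ is small enough in terms of $\eta$. Together with (10), this gives

$$\mathbb E\,F(X)\ge s\Big(1-s-\frac\lambda s-\frac{4K\lambda}{\eta^2}\Big)OPT .$$

Choosing first $\eta$ and then $\lambda_0$ small completes the proof. □

On $TSKP_a$, take a rational $\lambda$ with $(1-o(1))K^{-a}\le\lambda\le K^{-a}$. Then $1/\lambda$ is polynomial in $K$. For large $K$, Proposition 2.4 applies whenever $a>0$, and Proposition 2.5 applies whenever $a>1$. This gives the positive results in the first three rows of the table. The last row follows from the classical argument on basic solutions [11].

**Proposition 2.6** *The $TSKP$ with listed scenarios has a polynomial-time $\frac1{K+3}$-approximation algorithm, with no restriction on the price of recourse.*

**Proof.** Compute the options, using $\eta=1$. Maximize $\sum g_{iA}y_{iA}$ over $y\ge0$, subject to $\sum_Ay_{iA}\le1$ for every item and $\sum_i\sum_{A\ni k}\chi_i^ky_{iA}\le c$ for every scenario. By (9), the optimum is at least $LP$.

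After adding slack variables, a basic optimal solution has at most $n+K$ nonzero variables. Each item constraint contains at least one of them, and no variable occurs in two item constraints. Hence all but at most $K$ items are integral.

Let $g_0$ be the total gain of the options chosen by the integral items. These options form a feasible solution. Let $g_1$ be the largest gain of a single option, or $0$ if there is none. Let $g_2\ge F(\emptyset)/2$ be the value obtained from the empty first stage with a $\frac12$-approximation in each scenario. By (8), $OPT\le g_0+Kg_1+2g_2$. The best of these three solutions therefore has value at least $OPT/(K+3)$. □
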